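# Order-Optimal Algorithms for Piecewise-Stationary Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of piecewise-stationary combinatorial semi-bandits up to a universal constant. Suppose there are $K$ base arms, super arms have size at most $m$, and the $T$ rounds form $N$ stationary segments. For monotone Lipschitz rewards and any approximation oracle, our first algorithm, `AGE-CUCB`, has regret $\mathcal O(\sqrt{mNKT})$ when $N$ is known. With an exact oracle and bounded rewards, our second algorithm, `PROBE-CUCB`, attains the same bound knowing neither $N$ nor $T$. The bounds have no logarithmic factor and need no assumption on gaps or segment lengths. In particular, the minimax regret of piecewise-stationary multi-armed bandits is $\Theta(\sqrt{NKT})$, and not knowing $N$ costs only a constant factor. This closes the gap left open by Zhou, Wang, Varshney and Lim (2020).

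## 1 Introduction

In the multi-armed bandit (MAB) problem, an agent selects one of $K$ arms per round and sees only that arm's reward. In a stationary environment the minimax regret is $\Theta(\sqrt{KT})$. The lower bound is due to Auer et al. (2002), and Audibert and Bubeck (2009) removed the last logarithm from the upper bound.

Combinatorial semi-bandits (CMAB) let the agent select a set of base arms and observe each of them. The `CUCB` algorithm of W. Chen et al. (2013) handles nonlinear rewards by passing optimistic estimates to an approximation oracle. Kveton et al. (2015) and Ye et al. (2025) give sharper stationary bounds.

Zhou et al. (2020) studied CMAB with distributions that change at unknown times. Their algorithm `GLR-CUCB` has regret $\mathcal O(\sqrt{NKT\log T})$ when $N$ is known and $\mathcal O(N\sqrt{KT\log T})$ otherwise. These bounds require long segments, and their constants depend on the suboptimality gaps and on the smallest change. Zhou et al. also gave an $\Omega(\sqrt{NKT})$ lower bound and asked for an algorithm that matches it.

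Other work follows two lines. *Passively adaptive* methods forget at a preset rate (Garivier and Moulines, 2011). Among them, `EXP3.S` has regret $\mathcal O(\sqrt{NKT\log(KT)})$ for MAB (Auer et al., 2002). For CMAB with an approximation oracle, W. Chen et al. (2021) obtain the gap-free bound $\widetilde{\mathcal O}(N^{1/3}T^{2/3})$.

*Actively adaptive* methods test for changes. For MAB, change detectors give $\mathcal O(\sqrt{NKT\log T})$ under separation conditions (Cao et al., 2019; Besson et al., 2022; Huang et al., 2025). Randomized tests at many scales need neither these conditions nor $N$, and give $\sqrt{NT}$ regret up to logarithms (Auer et al., 2019; Y. Chen et al., 2019; Wei and Luo, 2021). Such bounds extend to linear CMAB with an exact oracle (W. Chen et al., 2021), to finer counts of changes (Suk and Kpotufe, 2022; Abbasi-Yadkori et al., 2023), and to oblivious adversaries (Zhang, 2026). To our knowledge, every earlier bound loses at least a logarithmic factor, even for MAB with $N$ known.

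Our contributions are as follows.

- Under the reward and oracle assumptions of Zhou et al., and without their segment-length assumption, `AGE-CUCB` has regret $\mathcal O(L\sqrt{mNKT})$. Here $L$ is the Lipschitz constant, and the hidden constant is universal.
- With an exact oracle and bounded rewards, `PROBE-CUCB` attains this bound for all $N$ and $T$ simultaneously.
- Together with known lower-bound constructions, these results show that the minimax regret is $\Theta(L\sqrt{mNKT})$.

Section 2 sets up the problem and Section 3 describes the algorithms. Sections 4 and 5 give the upper and lower bounds. The appendices contain the detailed proofs.

## 2 Problem Formulation and Background

### 2.1 Piecewise-Stationary Combinatorial Semi-Bandits

Let $\mathcal F$ be a family of subsets of $\{1,\dots,K\}$, called super arms, each of size at most $m\le K$. In round $t$ the environment draws outcomes $X_t\in[0,1]^K$ with mean $\mu_t$, and rewards $R_t(S)$ with means $r_{\mu_t}(S)$. The agent plays $S_t\in\mathcal F$, thereby *pulling* each $k\in S_t$. It observes $(X_{k,t})_{k\in S_t}$ and $R_t=R_t(S_t)$.

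Draws are independent across rounds, and their laws are fixed in advance. Outcomes within a round may be dependent. The rounds $1,\dots,T$ split into $N$ intervals, called *segments*, on each of which the joint law is constant.

**Assumption 2.1 (Monotonicity).** If $\mu\ge\mu'$ coordinatewise, then $r_\mu(S)\ge r_{\mu'}(S)$.

**Assumption 2.2 ($L$-Lipschitz).** For all $\mu,\mu'\in[0,1]^K$, we have $|r_\mu(S)-r_{\mu'}(S)|\le L\sum_{k\in S}|\mu_k-\mu'_k|$.

**Assumption 2.3 ($\alpha$-approximation oracle).** Write $\mathrm{opt}(\mu)=\max_{S\in\mathcal F} r_\mu(S)$. The agent has a map $\mathrm{Oracle}$ with $r_\mu(\mathrm{Oracle}(\mu))\ge\alpha\,\mathrm{opt}(\mu)$, where $\alpha\in(0,1]$.

The Euclidean Lipschitz condition of Zhou et al. implies Assumption 2.2 with the same $L$. With $\mathrm{opt}_t=\mathrm{opt}(\mu_t)$, the regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big(\alpha\,\mathrm{opt}_t-r_{\mu_t}(S_t)\big).$$

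Only `PROBE-CUCB` needs the next assumption. It holds for MAB, and for sums of outcomes with an exact oracle.

**Assumption 2.4.** We have $\alpha=1$ and $R_t(S)\in[0,Lm]$. The agent knows $L$ and can evaluate $r_\mu(S)$ for any given $\mu$ and $S$.

### 2.2 Conventions and Tools

In the algorithms, lemmas and upper-bound proofs we rescale rewards so that $L=1$. Comparing $\mu$ and $\mu'$ with their coordinatewise maximum gives
$$r_\mu(S)-r_{\mu'}(S)\le\sum_{k\in S}(\mu_k-\mu'_k)_+ .\tag{1}$$

We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$. We use the Azuma–Hoeffding inequality and Burkholder's inequality (Burkholder, 1973). The latter says that a martingale with $M_0=0$ satisfies, for $p\ge2$,
$$\mathbb E\sup_n|M_n|^p\le C_p\,\mathbb E\Big(\sum_n(M_n-M_{n-1})^2\Big)^{p/2}.\tag{2}$$

## 3 The `AGE-CUCB` and `PROBE-CUCB` Algorithms

### 3.1 Known Number of Segments

`AGE-CUCB` works in blocks of $B$ rounds. Put
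$$\varepsilon=\sqrt{\frac K{mB}},\qquad \lambda=\frac1{\varepsilon B},\qquad n_0=\varepsilon^{-2},\qquad \mathcal D=\{2^j\varepsilon:j=0,1,\dots\}\cap(0,1].$$
Number each arm's samples within the block. A *cell* is a set of sample numbers $\{n-w+1,\dots,n\}$, where $w$ is a power of two dividing $n$. Its confidence interval is centered at its sample mean and has radius
$$\beta(w,n)=\sqrt{\frac1{2w}\log\frac{16(n+n_0)^3}{w^2n_0}} .$$

An arm's index has three parts. An interval $[l_k,u_k]$ tracks its mean. An *age* $a_k$ grows while the arm is not pulled. The statistics $Y_{k,\delta}$ raise the index as soon as there is modest evidence that $u_k$ is too low, so the algorithm can react to a change before confirming it.

**Algorithm 1: `AGE-CUCB`$(B)$.** At the start of each block, set $[l_k,u_k]=[0,1]$, $a_k=0$ and $Y_{k,\delta}=0$ for all $k$ and $\delta\in\mathcal D$. In each round:

1. For every $k$, add $\lambda$ to $a_k$ and set
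$$U_k=\min\Big\{1,\ 2u_k-l_k+a_k+16\sum_{\delta\in\mathcal D}\delta\,\mathbb I\{Y_{k,\delta}\ge1\}\Big\}.$$
2. Play $S_t=\mathrm{Oracle}(U)$.
3. For each $k\in S_t$ and $\delta\in\mathcal D$, update
$$Y_{k,\delta}\leftarrow\sqrt{Y_{k,\delta}^2+\min\{a_k,\delta\}^2}\,\Big(1+\frac\delta4(X_{k,t}-u_k-\delta)\Big).$$
4. For each $k\in S_t$, set $a_k=0$. Intersect $[l_k,u_k]$ with the interval of every just-completed cell whose samples all postdate the arm's last restart. If the result is empty, *restart* the arm by setting $[l_k,u_k]=[0,1]$. A restart changes nothing else.

*Remark 3.1.* Intersecting confidence intervals is classical (Goldenshluger and Nemirovski, 1997), and Seznec et al. (2020) use a related multi-window index. The confidence levels are modeled on `MOSS` (Audibert and Bubeck, 2009). Age bonuses appear in Sutton (1990). Each $Y_{k,\delta}^2$ is a statistic of Shiryaev–Roberts type (Shiryaev, 1963; Roberts, 1966). We tie its additive term to the age, which makes its cost summable over $\delta$.

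### 3.2 Unknown Number of Segments

The second algorithm repeatedly tests whether some super arm beats a benchmark value $v$. Each test is a *probe*, which uses only its own observations.

**Algorithm 2: $\mathrm{Probe}(\delta,v,D)$.** Let $b(n)=\delta\max\{1,(n\delta^2)^{-2/3}\}$. First play the super arms in the list $D$. Then repeat:

1. If arm $k$ has $n_k$ samples with mean $\hat\mu_k$, set $U_k=\min\{1,\hat\mu_k+b(n_k)\}$. Set $U_k=1$ if $n_k=0$.
2. Let $S=\mathrm{Oracle}(U)$. If $r_U(S)\le v+3m\delta$, halt; this uses no round. Otherwise play $S$, and call this an *extra play*.

By adding unused arms, which at most doubles $K$, assume that $m$ divides $K$. Let $A$ be a large universal integer, fixed in Appendix B. At *level* $h\ge0$, define for the *scales* $j=0,\dots,h$
$$\delta_j=2^{j-h},\qquad \ell_j=\frac K{m\delta_j^2},\qquad w_j=2\lceil A2^{j/2}\ell_j\rceil .$$
Also let
$$B_h=A^2\ell_0=A^24^hK/m,\qquad \Gamma_h=K/\delta_0=m\delta_0\ell_0=\sqrt{mK\ell_0}.$$

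A level-$h$ *kit* consists of a number $v\ge0$ and lists $D_0,\dots,D_h$. The *default kit* has $v=m$ and empty lists.

The procedure $\mathrm{Chain}(h,v)$ builds a kit. It starts with $D_0$ empty. For $j=0,\dots,h$, it runs $\mathrm{Probe}(\delta_j,v,D_j)$ until it halts and records the list $H_j$ of all its plays. It forms $D_{j+1}$ by keeping each entry of $H_j$ independently with probability $1/3$.

**Algorithm 3: `PROBE-CUCB`.** Keep a stack of kits, initially holding the default kit of level $0$. If the top kit is $(v,D_0,\dots,D_h)$, run the following *epoch* for at most $B_h$ rounds, and then repeat.

1. *Launches.* In each round, independently launch at most one probe. For each $j$, launch the *primed* probe $\mathrm{Probe}(\delta_j,v,D_j)$ with probability $2^j/B_h$, and the *bare* probe $\mathrm{Probe}(\delta_j,v,\emptyset)$ with probability $2^{3j/4}/B_h$. A probe's *window* is the $w_j$ rounds starting at its launch.
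2. *Scheduling.* The round goes to the most recently launched probe of this epoch that has not halted and whose window contains the round. If there is none, it goes to the background.
3. *Background.* On its own rounds, the background does three things in order.
   - (i) Run `AGE-CUCB`$(\ell_0)$ for $\ell_0$ plays. Let $v'$ be the average reward plus $Am\delta_0$.
   - (ii) Run $\mathrm{Chain}(h+1,v')$.
   - (iii) Run `AGE-CUCB`$(B_h)$.
4. *Alarms.* End the epoch and pop the kit as soon as one of the following holds.
   - (T1) The sum of $v-R_t$ over the epoch so far exceeds $A^4\Gamma_h$.
   - (T2) A primed probe of some scale $j$ has made $w_j/2$ plays.
   - (T3) For some $j$, the sum of $(\text{number of plays}/\ell_j)^{3/2}$ over the bare probes of scale $j$ exceeds $A2^{3j/4}$.
5. *Completion.* After $B_h$ rounds without an alarm, push the level-$(h+1)$ kit built by the background. If it is unfinished, push the default kit of that level.

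At level $0$, probes halt at once because $r_U(S)\le2m$, and the sum in (T1) is at most $mB_0=A^2\Gamma_0$. So the bottom kit is never popped.

*Remark 3.2.* Random launches at many scales come from Auer et al. (2019) and Wei and Luo (2021), and replaying past behavior comes from Y. Chen et al. (2019). The stack resembles backtracking in noisy search (Feige et al., 1994). In the earlier bandit analyses every scale is charged the same amount, which produces a logarithm. The lists built by $\mathrm{Chain}$ let all scales share a single such charge.

## 4 Regret Upper Bound

**Theorem 4.1.** Under Assumptions 2.1–2.3, for every integer $B\ge1$, `AGE-CUCB`$(B)$ satisfies
$$\mathcal R(T)\lesssim L\Big(N+\frac TB\Big)\sqrt{mKB}.$$

The first term pays for recovering from changes, and the second pays for exploration. Substituting two values of $B$ gives the following.

**Corollary 4.2.**

1. ($N$ is known) With $B=\lceil T/N\rceil$, we have $\mathcal R(T)\lesssim L\sqrt{mNKT}$.
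2. ($N$ is unknown) With $B=T$, we have $\mathcal R(T)\lesssim LN\sqrt{mKT}$.

With an exact oracle, the extra factor $\sqrt N$ in the second case can be avoided.

**Theorem 4.3.** Under Assumptions 2.1–2.4, `PROBE-CUCB` satisfies, for all $N$ and $T$,
$$\mathcal R(T)\lesssim L\sqrt{mNKT}.$$

*Remark 4.1.* Theorem 4.1 remains true if $N$ counts only changes of the mean vector, since its proof uses nothing else.

*Remark 4.2.* For MAB we have $m=L=1$. Theorem 4.3 then gives $\mathcal O(\sqrt{NKT})$ regret with $K$ as the only input.

We now state the lemmas behind the theorems. For Theorem 4.1, let
$$G=\sqrt{mKB}=K/\varepsilon=m\varepsilon B=m/\lambda,$$
and suppose $\varepsilon\le1$. A *stretch* is a nonempty intersection of a segment and a block.

**Lemma 4.4 (Underestimation).** For every arm $k$ and stretch $I$, we have $\mathbb E\sum_{t\in I}(\mu_{k,t}-U_{k,t})_+\lesssim G/m$.

**Lemma 4.5 (Overestimation).** Over a block with $N'$ stretches, we have $\mathbb E\sum_t\sum_{k\in S_t}(U_{k,t}-\mu_{k,t})_+\lesssim N'G$.

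For Theorem 4.3 we begin with the stationary scenario, in which one law with mean $\mu$ holds forever. Write $\mathrm{opt}=\mathrm{opt}(\mu)$ and $\mathrm{gap}(S)=\mathrm{opt}-r_\mu(S)$. The gap of a list is the sum of the gaps of its entries.

**Lemma 4.6 (One probe).** In the stationary scenario, consider $\mathrm{Probe}(\delta,v,D)$ with $\delta\le1$ and any list $D$.

(a) If $v\ge\mathrm{opt}$, the extra plays have expected total gap $\lesssim K/\delta$. Their number $\Lambda$ satisfies $(\mathbb E\Lambda^4)^{1/4}\lesssim K/(m\delta^2)$.

(b) There is a universal $c_0\ge4$ such that, if $\mathrm{opt}\ge v+c_0m\delta$, the probe halts with probability at most $1/4$.

**Lemma 4.7 (All scales together).** In the stationary scenario with $v\ge\mathrm{opt}$, $\mathrm{Chain}(h,v)$ satisfies
$$\mathbb E|H_j|\lesssim3^{-j}\ell_0\qquad\text{and}\qquad\sum_{j=0}^h\delta_j\,\mathbb E\,\mathrm{gap}(H_j)\lesssim K.$$

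Call a kit *good* for a law if
$$\mathrm{opt}\le v\le\mathrm{opt}+4Am\delta_0,\qquad |D_j|\le w_j/4\ \text{ for all }j,\qquad\sum_j\delta_j\gamma_j\le AK.$$
Here $\gamma_j$ is the expected gap of a complete run of $\mathrm{Probe}(\delta_j,v,D_j)$ under that law.

**Lemma 4.8 (Stationary epoch).** In the stationary scenario, run an epoch for all $B_h$ rounds, ignoring alarms. If $A$ is large enough, then with probability at least $9/10$ both of the following hold.

(a) The background finishes building a good kit.

(b) If the kit in use is good, no alarm occurs.

With $A$ fixed, the last lemma covers all environments and all kits.

**Lemma 4.9 (Arbitrary epoch).** Condition on the history before a level-$h$ epoch. Let $\nu$ be the random number of segments that the epoch meets. For every $\theta\ge1$, the epoch's expected regret is $\lesssim\Gamma_h(\theta+\mathbb E\nu/\theta)$.

Lemma 4.8 implies that each level is visited $\mathcal O(N)$ times in expectation. Summing Lemma 4.9 over the epochs then gives Theorem 4.3.

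## 5 Regret Lower Bound

We use Theorem 5.1 of Zhou et al. (2020). It states that if $K'\ge3$ and $T\ge N(K'-1)^2/(K'\log\frac43)$, then every policy has regret $\gtrsim\sqrt{NK'T}$ on some $K'$-armed Bernoulli bandit with at most $N$ segments. The grouping construction of Kveton et al. (2015) transfers this to CMAB.

**Corollary 5.1.** If $\alpha=1$, $K\ge3m$ and $T\ge4NK/m$, the minimax regret under Assumptions 2.1–2.4 is $\Theta(L\sqrt{mNKT})$, whether or not $N$ is known.

*Proof.* The upper bound is Theorem 4.3. For the lower bound, take $K'=\lfloor K/m\rfloor\ge K/(2m)$ disjoint super arms of size $m$. Give all arms of a super arm the same Bernoulli outcome, and let $R_t(S)=L\sum_{k\in S}X_{k,t}$. This is a $K'$-armed bandit with rewards scaled by $Lm$. Its worst-case regret is $\gtrsim Lm\sqrt{NK'T}\gtrsim L\sqrt{mNKT}$. ∎

## 6 Conclusion and Future Work

No logarithmic factor is needed in the regret of piecewise-stationary MAB or CMAB. With an exact oracle this holds even when $N$ is unknown. Our constants are not optimized, and we make no claim about empirical performance.

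Two questions remain. One is whether Theorem 4.3 extends to $\alpha<1$. The other is whether the factor $\sqrt m$, which is necessary under Assumption 2.2, can be removed under the stronger Euclidean condition.

# Appendices

## A Detailed Proofs of Theorem 4.1

We drop the subscript $k$ when the arm is fixed. State variables in a round have the values used to compute that round's index.

### A.1 Cutting a Stretch into Pieces

Fix an arm and a stretch $I$ on which its mean is $\mu$. Let $\sigma_0$ be the round before $I$. Let $\sigma_{i+1}$ be the first round of $I$ that completes a cell which was drawn entirely after $\sigma_i$ and whose interval misses $\mu$.

By Azuma–Hoeffding and a union bound, the conditional probability at time $\sigma_i$ that $\sigma_{i+1}$ exists is at most
$$\frac18\sum_{w=1,2,4,\dots}\ \sum_{n=w,2w,3w,\dots}\frac{w^2n_0}{(n+n_0)^3}\le\frac18\Big(\sum_{w\le n_0}\frac w{2n_0}+\sum_{w>n_0}\frac{\zeta(3)n_0}w\Big)\le\frac12 .$$

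There is at most one restart strictly between $\sigma_i$ and $\sigma_{i+1}$, because every interval used after such a restart and before $\sigma_{i+1}$ contains $\mu$. The same holds in the part of $I$ after the last $\sigma_i$.

Cut $I$ after every $\sigma_i$ and after every restart, and call the resulting intervals *pieces*. Their number $Q$ has a geometric tail, so $\mathbb EQ^2\lesssim1$. Within a piece:

- (P1) The intervals $[l,u]$ are nested and decreasing.
- (P2) In any round, each cell drawn entirely in earlier rounds of the piece has an interval containing both $\mu$ and $[l,u]$.

We also need notation for an update of $Y=Y_\delta$. Put
$$d=\mu-u,\qquad \bar a=\min\{a,\delta\},\qquad \widetilde Y=\sqrt{Y^2+\bar a^2},\qquad \xi=\delta(X-u-\delta)/4 .$$
The new value is $\widetilde Y(1+\xi)$. With $\mathbb E_t$ denoting expectation given the past,
$$|\xi|\le\delta/2\le1/2,\qquad\mathbb E_t\xi=\delta(d-\delta)/4.\tag{3}$$

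### A.2 Proof of Lemma 4.4

Fix a piece. Let $t_0$ be its first round with $d\ge\max\{u-l,4\varepsilon\}$. Before $t_0$, or throughout the piece if $t_0$ does not exist, we have $\mu-U\le4\varepsilon$.

Let $d_0$ be the value of $d$ at $t_0$, and choose $\delta\in\mathcal D$ with $4\delta\le d_0<8\delta$. By (P1), $d\in[d_0,2d_0]\subseteq[4\delta,16\delta]$ for the rest of the piece. In those rounds,
$$(\mu-U)_+\le(16\delta-a)_+\,\mathbb I\{Y_\delta<1\}.$$

Split those rounds into runs, each ending at the next pull, and possibly a final run with no pull. Within a run $Y_\delta$ is constant, and the ages are increasing positive multiples of $\lambda$. A run ending in a pull therefore contributes at most $256\,\delta\bar a\,\mathbb I\{Y_\delta<1\}/\lambda$, evaluated at that pull. The final run contributes at most $256\delta^2/\lambda\le16/\lambda$.

Let $g(y)=y/(1+y)$. For $y\ge0$ and $|\xi|\le1/2$,
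$$g(y(1+\xi))-g(y)=\frac y{(1+y)^2}\Big(\xi-\frac{y\xi^2}{1+y+y\xi}\Big)\ge\frac{y(\xi-2\xi^2)}{(1+y)^2}.$$
By (3) and $d\ge4\delta$, we have $\mathbb E_t(\xi-2\xi^2)\ge\delta^2/4$. So $g(Y_\delta)$ has nonnegative drift at each of these pulls. If $Y<1$, then $\widetilde Y\le2$, and the drift is at least
$$\frac{\widetilde Y-Y}9+\frac{\delta^2\widetilde Y}{36}\ge\frac{\bar a^2}{18\widetilde Y}+\frac{\delta^2\widetilde Y}{36}\ge\frac{\delta\bar a}{18}.$$

Since $0\le g\le1$, optional stopping bounds the expected sum of $\delta\bar a\,\mathbb I\{Y_\delta<1\}$ over these pulls by $18$, given the history at $t_0$. Summing over pieces gives
$$\mathbb E\sum_{t\in I}(\mu-U_t)_+\lesssim\varepsilon B+\mathbb EQ/\lambda\lesssim G/m.\qquad∎$$

### A.3 Proof of Lemma 4.5

Let $e=\max\{|u-\mu|,|l-\mu|\}$ and $f=e^{3/2}\varepsilon^{-1/2}$, so that $e\le\varepsilon+f$. Then
$$(U-\mu)_+\le3\varepsilon+3f+a+16\sum_{\delta\in\mathcal D}\delta\,\mathbb I\{Y_\delta\ge1\}.\tag{4}$$
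We sum each term over all pulls of all arms in the block.

There are at most $mB$ pulls, so the first term contributes at most $3G$. The ages of one arm at its pulls sum to at most $\lambda B=1/\varepsilon$, so the third term contributes at most $G$.

*The second term.* Let $x_k=1+\varepsilon^2n_k$, where $n_k$ is the number of pulls of arm $k$ in the block. Then $\sum_kx_k\le2K$.

Consider the $i$th pull of arm $k$ in a piece. If $i\ge2$, the preceding $i-1$ samples contain a cell of size $w>i/4$. By (P2) and $\log y\le12y^{1/12}$,
$$e\lesssim\varepsilon x_k^{1/8}(n_0/i)^{7/12}.$$
This also holds for $i=1$, since $e\le1\le n_0$. Summing over $i\le x_kn_0$ shows that the total of $f$ over the piece is $\lesssim x_k^{5/16}/\varepsilon\le\sqrt{x_k}/\varepsilon$. Each stretch therefore contributes, up to a constant, at most
$$\frac1\varepsilon\,\mathbb E\sum_kQ_k\sqrt{x_k}\le\frac1{2\varepsilon}\,\mathbb E\sum_k(Q_k^2+x_k)\lesssim G.$$

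*The fourth term.* By (3) and $d\le e$,
$$\mathbb E_t(1+\xi)^2-1\le-\frac{\delta^2}8+\frac\delta2(e-\delta/4)_+ .$$
By concavity of the logarithm, the drift of $\log(1+Y^2)$ at a pull is at most
$$\bar a^2+\frac{\widetilde Y^2}{1+\widetilde Y^2}\big(\mathbb E_t(1+\xi)^2-1\big)\le\bar a^2-\frac{\delta^2}{16}\mathbb I\{Y\ge1\}+\frac\delta2(e-\delta/4)_+ .$$
This potential starts at zero and stays nonnegative. Hence
$$\mathbb E\sum_{\text{pulls}}\delta\,\mathbb I\{Y_\delta\ge1\}\lesssim\mathbb E\sum_{\text{pulls}}\Big(\frac{\min\{a,\delta\}^2}\delta+(e-\delta/4)_+\Big).$$
Summing the terms on the right over $\delta\in\mathcal D$ gives geometric series:
$$\sum_\delta\frac{\min\{a,\delta\}^2}\delta\le4a,\qquad\sum_\delta(e-\delta/4)_+\le\sum_\delta e\sqrt{4e/\delta}\lesssim f.$$
So the fourth term of (4) is bounded by a constant times the second and third, and the total is $\lesssim N'G$. ∎

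### A.4 Proof of Theorem 4.1

Let $S^*$ be optimal on a stretch. The oracle gives $r_{U_t}(S_t)\ge\alpha r_{U_t}(S^*)$. Applying (1) twice,
$$\alpha\,\mathrm{opt}_t-r_{\mu_t}(S_t)\le\sum_{k\in S^*}(\mu_{k,t}-U_{k,t})_++\sum_{k\in S_t}(U_{k,t}-\mu_{k,t})_+ .$$

If $\varepsilon>1$, this gives $\mathcal R(T)\le2mT\le2GT/B$. Otherwise, Lemmas 4.4 and 4.5 bound the regret of a block with $N'$ stretches by a constant times $N'G$. There are at most $N+T/B$ stretches in all. ∎

## B Detailed Proofs of Theorem 4.3

### B.1 Proof of Lemma 4.6

Let $M_{k,n}$ be the centered sum of the probe's first $n$ samples of arm $k$. If the probe takes fewer samples, extend the sequence by independent draws.

(a) Define $\omega_k(0)=1$ and, for $n\ge1$,
$$\omega_k(n)=2(b(n)-\delta)+\frac{M_{k,n}^4}{n^4b(n)^3}.$$
Since $y\le b+y^4/b^3$ for $y\ge0$ and $b>0$, we have $(U_k-\mu_k)_+\le2\delta+\omega_k(n_k)$. An extra play $S$ has $r_U(S)>\mathrm{opt}+3m\delta$. By (1),
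$$\mathrm{gap}(S)+m\delta\le\sum_{k\in S}\omega_k(n_k).\tag{5}$$

By (2), $\|M_{k,n}^4\|_4\lesssim n^2$. Also,
$$\frac1{n^2b(n)^3}=\delta\min\{1,(n\delta^2)^{-2}\},\tag{6}$$
and $\sum_{n\ge1}(b(n)-\delta)\le3/\delta$. Minkowski's inequality now gives $\|\sum_k\sum_{n\ge0}\omega_k(n)\|_4\lesssim K/\delta$. Summing (5) over the extra plays uses each $\omega_k(n)$ at most once. Both claims follow.

(b) Let $Z_k=\sup_{n\ge1}(|M_{k,n}|/n-b(n))_+$, so that $\mu_k-U_k\le Z_k$ at all times. Use $(y-b)_+\le y^6/b^5$, and apply (2) on each range $2^i\le n<2^{i+1}$. This gives
$$\mathbb EZ_k\lesssim\sum_{i\ge0}\frac1{2^{3i}b(2^i)^5}=\delta\sum_{i\ge0}\min\{(2^i\delta^2)^{-3},(2^i\delta^2)^{1/3}\}\lesssim\delta .$$

Let $S^*$ be optimal. For large $c_0$, Markov's inequality gives $\sum_{k\in S^*}Z_k<(c_0-3)m\delta$ with probability at least $3/4$. On that event, (1) gives $r_U(\mathrm{Oracle}(U))\ge r_U(S^*)>v+3m\delta$ at all times, so the probe never halts. ∎

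### B.2 Proof of Lemma 4.7

By Lemma 4.6(a), $\mathbb E|H_j|\le\frac13\mathbb E|H_{j-1}|+C4^{-j}\ell_0$, where $H_{-1}$ is empty. This proves the first claim.

*Step 1: one arm in one probe.* Fix an arm and a probe with accuracy $\delta$, and condition on its list $D$. Let $n^-$ be the arm's sample count after $D$, and $n^+$ its count when the probe halts. Put
$$z^\pm=\delta^2n^\pm,\qquad \varphi=\min\{z^+,1,1/z^-\}^{1/3},\qquad W=\sum_{n^-\le n<n^+}\omega(n).$$
We show that
$$\delta\,\mathbb EW\lesssim\mathbb E\varphi.\tag{7}$$

If $z^-\ge1$, the terms $\omega(0)$ and $2(b(n)-\delta)$ contribute nothing to $W$. Otherwise they contribute $\lesssim\min\{z^+,1\}^{1/3}/\delta=\varphi/\delta$.

For the remaining terms, note that $M_{n\wedge n^+}$ is the final value of a martingale with quadratic variation at most $n\wedge n^+$. By (2),
$$\mathbb E\big[M_n^4\,\mathbb I\{n<n^+\}\big]\lesssim\mathbb E(n\wedge n^+)^2 .$$
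By (6), these terms contribute to $\mathbb EW$ at most a constant times
$$\mathbb E\sum_{n\ge\max\{n^-,1\}}\frac{(n\wedge n^+)^2}{n^2}\,\delta\min\{1,(n\delta^2)^{-2}\}.$$
Replacing the minimum by $1$ bounds the sum by $2\delta n^+=2z^+/\delta$. Replacing the fraction by $1$ bounds it by a constant times $\min\{1,1/z^-\}/\delta$. So the sum is $\lesssim\varphi^3/\delta\le\varphi/\delta$, which proves (7).

*Step 2: telescoping over scales.* Keep the arm fixed and index these quantities by $j$. Let $\psi(z)=z^{1/3}/(1+z^{1/3})$. This function is increasing and bounded by $1$. With $y=z^{1/3}$ and $c=(4/3)^{1/3}$,
$$\psi(4z/3)-\psi(z)=\frac{(c-1)y}{(1+y)(1+cy)}\gtrsim\min\{z,1/z\}^{1/3}.$$
Taking $z$ to be the point of $[z_j^-,z_j^+]$ nearest to $1$ gives
$$\varphi_j\lesssim\psi(4z_j^+/3)-\psi(z_j^-).\tag{8}$$

Given $H_j$, the count $n_{j+1}^-$ is binomial with parameters $n_j^+$ and $1/3$. So $z_{j+1}^-$ has mean $\bar z=4z_j^+/3$ and variance at most $\delta_{j+1}^2\bar z$. It follows that $\mathbb E\big(\sqrt{z_{j+1}^-}-\sqrt{\bar z}\big)^2\le\delta_{j+1}^2$. Since $|\psi(z)-\psi(z')|\le|\sqrt z-\sqrt{z'}|^{2/3}$, Jensen's inequality yields
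$$\mathbb E\big|\psi(4z_j^+/3)-\psi(z_{j+1}^-)\big|\le\delta_{j+1}^{2/3}.$$
Thus (8) telescopes, and $\sum_j\mathbb E\varphi_j\lesssim1+\sum_j\delta_j^{2/3}\lesssim1$.

*Step 3: the total gap.* Let $W_j^{\mathrm{all}}$ be the sum of $W$ over all arms at scale $j$. Steps 1 and 2 give $\sum_j\delta_j\mathbb EW_j^{\mathrm{all}}\lesssim K$. By (5) and the construction of $D_j$,
$$\delta_j\,\mathbb E\,\mathrm{gap}(H_j)\le\tfrac23\,\delta_{j-1}\,\mathbb E\,\mathrm{gap}(H_{j-1})+\delta_j\,\mathbb EW_j^{\mathrm{all}},$$
where the first term is absent for $j=0$. Summing over $j$ proves the second claim. ∎

### B.3 Proof of Lemma 4.8

In this proof, implied constants do not depend on $A$. Summing launch probability times window length over all probe types gives
$$\kappa:=\sum_j\frac{2^j+2^{3j/4}}{B_h}\,w_j\le\frac8A\sum_j2^{-j/2}\le\frac{28}A.\tag{9}$$
In particular, the launch probabilities sum to less than one for large $A$.

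In the stationary scenario we may generate in advance an independent uninterrupted run of every potential probe and of the background. These runs are independent of the launches, and the epoch interleaves prefixes of them.

(a) Apply Theorem 4.1 with $N=1$. The average reward in step (i) has expected distance from $\mathrm{opt}$ at most a constant times $\sqrt{mK/\ell_0}+m/\sqrt{\ell_0}\le2m\delta_0$. So with probability $1-\mathcal O(1/A)$,
$$\mathrm{opt}\le v'\le\mathrm{opt}+2Am\delta_0.\tag{10}$$
This is the first condition for a good kit at level $h+1$.

Condition on such a $v'$. By Lemma 4.7 and Markov's inequality, the second condition fails with probability $\lesssim A^{-1}\sum_j(2^{3/2}/3)^j\lesssim1/A$. The third also fails with probability $\lesssim1/A$, because $\gamma_j=\mathbb E[\mathrm{gap}(H_j)\mid v',D_j]$ for the new kit.

Steps (i) and (ii) need $\lesssim\ell_0=B_h/A^2$ plays in expectation. So they need at most $B_h/2$ plays, except with probability $\mathcal O(A^{-2})$. By (9), at least $B_h/2$ rounds lie in no window, except with probability at most $2\kappa$. Thus (a) fails with probability $\mathcal O(1/A)$.

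(b) Suppose the kit in use is good. For (T1), write
$$v-R_t=(v-\mathrm{opt})+\mathrm{gap}(S_t)+(r_\mu(S_t)-R_t).$$
The first terms sum to at most $4Am\delta_0B_h=4A^3\Gamma_h$. By (2), the maximal partial sum of the last terms has expectation $\lesssim m\sqrt{B_h}\le A\Gamma_h$. The gaps are nonnegative, and their expected totals are bounded as follows.

- Primed probes contribute at most $\sum_j2^j\gamma_j\le AK/\delta_0=A\Gamma_h$.
- Bare probes contribute $\lesssim\sum_j2^{3j/4}K/\delta_j\lesssim\Gamma_h$, by Lemma 4.6(a).
- On the event (10), the background contributes $\lesssim A\Gamma_h$, by Theorem 4.1 and Lemma 4.7.

By Markov's inequality, (T1) occurs with probability $\mathcal O(1/A)$.

For (T2), a primed probe must make at least $w_j/4$ extra plays. There are $2^j$ primed probes of scale $j$ in expectation. By Lemma 4.6(a), (T2) has probability $\lesssim\sum_j2^j(\ell_j/w_j)^4\lesssim A^{-4}$.

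For (T3), the scale-$j$ statistic is at most the sum of $(\Lambda/\ell_j)^{3/2}$ over the complete runs of the launched bare probes. This is a sum of independent terms, one per round. By Lemma 4.6(a), its mean and variance are both $\lesssim2^{3j/4}$. Chebyshev's inequality bounds the probability of (T3) by a constant times $A^{-2}\sum_j2^{-3j/4}$.

The total failure probability is $\mathcal O(1/A)$. Fix $A$ so that it is at most $1/10$ and $\kappa\le1/12$. ∎

### B.4 Proof of Lemma 4.9

Number the epoch's rounds from $1$, and let $\tau$ be its last round within the horizon. For the analysis, continue the epoch to round $B_h$, ignoring alarms and extending the last segment if necessary. The event $\{t\le\tau\}$ is determined before round $t$.

Test (T1) does not fire before $\tau$, and the last round costs at most $m\le\Gamma_h$. So the expected regret is at most
$$(A^4+1)\Gamma_h+\mathbb E\sum_{t\le\tau}(\mathrm{opt}_t-v)_+ .$$
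Rounds with $\mathrm{opt}_t-v<c_0m\delta_0$ contribute $\lesssim m\delta_0B_h\lesssim\Gamma_h$. Since $\mathrm{opt}_t-v\le m$, every other round has a scale $j=j(t)$ with
$$c_0m\delta_j\le\mathrm{opt}_t-v<2c_0m\delta_j .$$

Let $s_t$ count the rounds from $t$ through $B_h$ that lie in the same segment as $t$. Call $t$ *deep* if $s_t\ge w_{j(t)}$, and *shallow* otherwise. These labels are fixed when the epoch starts.

Put $j=j(t)$ and $s=\min\{s_t,w_j\}$. Call $t$ a *hit* if all of the following hold.

- A probe of scale $j$ is launched at $t$, primed if $t$ is deep and bare if $t$ is shallow.
- No other probe of scale $j$ is launched during its window.
- It makes at least $s/2$ plays in its first $s$ rounds.

Condition on the past and on the launch. By (9), the second condition fails with probability at most $\kappa$. Later windows cover more than half of the $s$ rounds with probability at most $2\kappa$. The law is constant on these rounds, so by Lemma 4.6(b) the probe halts during them with probability at most $1/4$. Since $3\kappa+1/4\le1/2$, we obtain
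$$\mathbb P(t\text{ is a hit}\mid\text{past})\ge\begin{cases}2^{j}/(2B_h)&\text{if }t\text{ is deep},\\2^{3j/4}/(2B_h)&\text{if }t\text{ is shallow}.\end{cases}\tag{11}$$

*Deep rounds.* A deep hit triggers (T2) within its window. That window lies in one segment, so its rounds share one scale and it contains no other hit. Hence at most one deep hit occurs by time $\tau$. By (11), $\mathbb E\sum_{\text{deep }t\le\tau}2^{j(t)}\le2B_h$. Deep rounds therefore contribute $\lesssim m\delta_0B_h\lesssim\Gamma_h$.

*Shallow rounds.* Let $\mathcal T_j$ be the set of shallow rounds $t\le\tau$ with $j(t)=j$. The hits in $\mathcal T_j$ have disjoint windows, and all of these windows except the last end before $\tau$. Test (T3) does not fire before $\tau$, so the sum of $(s_t/\ell_j)^{3/2}$ over all but the last hit is $\lesssim2^{3j/4}$. The last hit adds at most $(w_j/\ell_j)^{3/2}\lesssim2^{3j/4}$. By (11),
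$$\mathbb E\sum_{t\in\mathcal T_j}(s_t/\ell_j)^{3/2}\lesssim B_h .$$
For any $y>0$, each segment has at most $y\ell_j$ rounds with $s_t\le y\ell_j$. Therefore
$$\mathbb E|\mathcal T_j|\lesssim y\ell_j\,\mathbb E\nu+B_hy^{-3/2}.$$

The scales with $2^j\le\theta$ together contribute $\lesssim m\delta_0\theta B_h\lesssim\theta\Gamma_h$. For a scale with $\rho=2^j/\theta>1$, take $y=\rho^{4/5}$. Since $\ell_j=\ell_0/(\rho\theta)^2$, its contribution is at most a constant times
$$m\delta_j\,\mathbb E|\mathcal T_j|\lesssim\rho^{-1/5}\,\Gamma_h\big(\mathbb E\nu/\theta+\theta\big).$$
The factors $\rho^{-1/5}$ form a geometric series, which proves the lemma. ∎

### B.5 Proof of Theorem 4.3

If $T<B_0$, then $\mathcal R(T)\le mT\le A\sqrt{mKT}$. So assume $T\ge B_0$.

*Step 1: total nominal length.* Let $E_h$ count the level-$h$ epochs started by round $T$. Let $P_h$ count those completed without an alarm, and put $P_{-1}=1$.

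There are $P_{h-1}$ kits of level $h$, and each is used by at most one epoch that is not completed. Thus $E_h\le P_h+P_{h-1}$. Since $\sum_{h\ge0}P_hB_h\le T$ and $B_{h+1}=4B_h$,
$$\sum_hE_hB_h\le6T.\tag{12}$$

*Step 2: visits to each level.* Say that an epoch *errs* if it lies in one segment and either pushes a kit that is not good or pops a good kit. Couple the epoch with a run in which its initial law persists. By Lemma 4.8, it errs with conditional probability at most $1/10$.

The *life* of a level-$(h+1)$ kit runs from the start of the epoch that pushed it until it is popped. For fixed $h$ these lives are disjoint, so at most $N-1$ of them meet more than one segment. At most one such kit is not popped by round $T$. For every other such kit, the epoch that pushed it or the epoch that popped it errs. Hence
$$\mathbb EP_h\le N+\tfrac1{10}\,\mathbb E(E_h+E_{h+1})\le N+\tfrac25\max_{i\ge-1}\mathbb EP_i .$$

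The maximum is finite, so it is at most $2N$, and $\mathbb EE_h\le4N$. Combining this with (12) and $\Gamma_h^2\le mKB_h$ gives
$$\sum_h\Gamma_h\,\mathbb EE_h\lesssim\sum_h\sqrt{mKB_h}\,\min\{N,T/B_h\}\lesssim\sqrt{mNKT},\tag{13}$$
because the terms decay geometrically on both sides of $B_h=T/N$.

*Step 3: summing over epochs.* Let $q=\sqrt{mKT/N}$, and apply Lemma 4.9 with $\theta=\max\{1,\Gamma_h/q\}$. The conditional expected regret of a level-$h$ epoch is
$$\lesssim\Gamma_h+\frac{mKB_h}q+q\,\mathbb E(\nu-1).$$
The values $\nu-1$ sum to at most $N-1$ over all epochs. By (12) and (13),
$$\mathcal R(T)\lesssim\sqrt{mNKT}+\frac{mKT}q+qN\lesssim\sqrt{mNKT}.$$
Undoing the rescaling restores the factor $L$. ∎
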